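# Synchronizability of Diverse Agents via Norm Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers heterogeneous linear agents that share simple imaginary-axis poles with nonsingular residues and are otherwise stable. They are to be synchronized by a uniform stable controller over a directed graph with a spanning tree. The known phase condition is only sufficient. It requires that, at every persistent mode, the phase spread of the residues plus the essential phase of the graph be less than $\pi/2$. We show that the graph term can be deleted and that the Euclidean norm underlying the phases can be replaced by any norm.

The resulting condition, norm alignability, is necessary and sufficient for solvability on all networks with residues from given finite sets, provided that a small unknown mismatch among the copies of the controller must be tolerated at a level independent of the network. If the mismatch is known and the networks satisfy a generic regularity condition, alignability at the origin alone is necessary and sufficient. For exact copies and at most two outputs, given agents can be synchronized over every graph with a spanning tree if and only if no convex combination of their inverse residues at any one mode is singular. This last criterion fails for eight outputs.

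## 1 Introduction

Synchronization asks a group of dynamical agents to agree on a common output trajectory using relative measurements. For identical integrators the answer is governed by the graph [1]. Heterogeneous agents must in addition share an internal model [2], and their dynamics interact with the graph. This interaction has been analyzed through Nyquist-type criteria [3], passivity [4] and integral quadratic constraints [5].

In a large network it is attractive to give all agents the same controller. The question is then how diverse the agents may be. Wang, Chen and Qiu [6, Theorem 4] gave an answer in terms of the residues $M_{ki}$ of agent $i$ at the persistent modes $j\omega_k$. A uniform synchronizing controller exists if there are nonsingular matrices $K_k$, with $K_0$ real, such that

$$
\Phi(M_{ki}K_k)\subset\left(-\tfrac{\pi}{2}+\phi_i,\ \tfrac{\pi}{2}-\phi_i\right)\quad\text{for all }k,i. \tag{1}
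$$

Here $\Phi$ is the interval of arguments of the numerical range, and $\phi_i\ge 0$ is the essential phase of the Laplacian block of the strongly connected component containing agent $i$. On long directed rings, $\phi_i$ approaches $\pi/2$ and (1) leaves almost no room for diversity.

Later work has retained this trade-off. Mao, Wang, Chen and Qiu [7] introduced simultaneous alignment and a diversity measure. They obtained a sufficient condition of the same kind for component-wise control of discrete-time agents with nonlinear stable parts. Transient requirements were added in [8], and agents that cannot be aligned are split into clusters in [9]. To our knowledge, it has not been determined which parts of (1) are necessary.

We address this question for the continuous-time linear agents of [6]. The results are as follows.

1. **The graph term is unnecessary.** It suffices that the matrices $(M_{ki}K_k)^{-1}$ be strictly accretive in a common norm for each $k$. This is strictly weaker than (1), even when $\phi_i=0$. It is also necessary if all networks built from the given residues must tolerate some fixed level of unknown controller mismatch (Theorem 4). The controller order is logarithmic in two coarse graph parameters.
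2. **The oscillatory modes need no alignment when the data are known.** On regular networks, which are generic, alignment at the origin suffices. It is necessary if some fixed level of known mismatch is allowed (Theorem 3).
3. **For exact copies and at most two outputs there is an explicit criterion.** Solvability over all graphs with a spanning tree is equivalent to nonsingularity of all convex combinations of the inverse residues at each mode (Theorem 5).

The sufficiency statements cover exact copies, the setting of [6], in every dimension. For exact copies and three or more outputs, we do not prove that norm alignability is necessary.

Several ingredients come from earlier work. Low gain interpolation is taken from [6], and the term alignment from [7]. Numerical ranges in general norms are due to Lumer and Bauer [10, 11]. Non-Euclidean norms and common Lyapunov functions give sufficient conditions for diffusively coupled systems in [12–14]. Our filter is a variant of the pole-zero ladders used to approximate fractional slopes [15]. The converse uses a real-axis sign argument in the spirit of [16], long directed rings, whose fragility is known [17], and the theory of the joint spectral radius [18, 19].

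Section 2 sets up the problem and Section 3 introduces norm alignment. Sections 4 and 5 contain the analysis and synthesis results. Examples and conclusions follow in Sections 6 and 7.

*Notation and graph basics:* The closed right half plane is $\overline{\mathbb C}_+$, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $|\cdot|$ for the Euclidean norm, $\bar\sigma$ for the largest singular value and $\operatorname{spr}$ for the spectral radius. The stable proper real rational matrices form $\mathcal{RH}_\infty$.

A graph $\mathbb G$ on $n\ge2$ nodes has weights $a_{il}\ge0$, where $a_{il}>0$ means that node $i$ listens to node $l$. Its Laplacian is given by $(Ly)_i=\sum_l a_{il}(y_i-y_l)$. Every graph is assumed to have a spanning tree. Then $\ker L=\operatorname{span}\{\mathbf 1\}$, and there is a unique $v\ge0$ with $v'L=0$ and $v'\mathbf 1=1$. The columns of $Q$ form an orthonormal basis of $\mathbf 1^\perp$.

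Let $d(\mathbb G)=\max_i\sum_l a_{il}$. Deleting the row and column of a root from $L$ leaves a nonsingular matrix. Let $\tau(\mathbb G)$ be the largest absolute row sum of its inverse, minimized over the roots.

## 2 Problem Formulation

Let $\Omega=\{0,\pm\omega_1,\dots,\pm\omega_q\}$, where $0=\omega_0<\omega_1<\dots<\omega_q$. Agent $i$ has the strictly proper real rational $m\times m$ transfer matrix

$$
P_i(s)=\frac{M_{0i}}{s}+\sum_{k=1}^q\left(\frac{M_{ki}}{s-j\omega_k}+\frac{\bar M_{ki}}{s+j\omega_k}\right)+\Delta_i(s),
$$

with $M_{ki}$ nonsingular and $\Delta_i$ stable. All realizations are stabilizable and detectable. The protocol is

$$
u_i=E_i(s)\,C(s)\,F_i(s)\sum_l a_{il}(y_l-y_i),
$$

where $C\in\mathcal{RH}_\infty$ is the uniform controller. The factors $E_i,F_i\in\mathcal{RH}_\infty$ describe actuator and sensor errors. The *mismatch has level* $\delta\in[0,1/2]$ if $\|E_i-I\|_\infty\le\delta$ and $\|F_i-I\|_\infty\le\delta$ for all $i$. The case $\delta=0$ is that of *exact copies*.

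A *network* consists of agents, a graph and a mismatch. It is *synchronized* if $y_i(t)-y_l(t)\to0$ for all $i,l$ and all initial states.

Put $G_i=P_iE_iCF_i$, and let $R_{ki}$ be the residue of $G_i$ at $j\omega_k$. Define

$$
\begin{aligned}
D(s)&=\det\big(I+\operatorname{diag}\{G_i(s)\}(L\otimes I_m)\big),\\
\Lambda(R_1,\dots,R_n)&=(Q'\otimes I_m)\operatorname{diag}\{R_i\}(LQ\otimes I_m).
\end{aligned}
$$

The next lemma is a determinant form of the reduction to the disagreement subspace in [6].

**Lemma 1.** *The network is synchronized if and only if $D$ has no zero in $\overline{\mathbb C}_+\setminus j\Omega$ and $\Lambda(R_{k1},\dots,R_{kn})$ is nonsingular for $k=0,\dots,q$. Moreover, for nonsingular $R_i$, the matrix $\Lambda(R_1,\dots,R_n)$ is nonsingular if and only if $\sum_i v_iR_i^{-1}$ is.*

**Proof.** Let $\mathcal X$ consist of the closed-loop states in which the controller states and the stable modes of the agents vanish, and all agents generate the same free output. This subspace is invariant. Its eigenvalues are the points of $j\Omega$, each with multiplicity $m$. If all trajectories approach $\mathcal X$, the network is synchronized.

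Conversely, under synchronization the output differences, the controller states and the inputs decay exponentially. Each agent therefore approaches a free persistent motion. The outputs of these motions are trigonometric polynomials whose differences tend to zero, so they coincide. Hence all trajectories approach $\mathcal X$.

The closed-loop characteristic polynomial is a Hurwitz polynomial times $D(s)\prod_{\omega\in\Omega}(s-j\omega)^{nm}$. Thus synchronization holds exactly when $D(s)\prod_{\omega}(s-j\omega)^{(n-1)m}$ has no zero in $\overline{\mathbb C}_+$. Since $L\mathbf 1=0$, we have $D=\det(I+\Lambda(G_1,\dots,G_n))$. The value of the last product at $j\omega_k$ is therefore a nonzero multiple of $\det\Lambda(R_{k1},\dots,R_{kn})$. This proves the first claim.

Finally, $\Lambda(R_1,\dots,R_n)$ is singular exactly when there are $y_1,\dots,y_n$, not all equal, and a vector $w$ with $((L\otimes I)y)_i=R_i^{-1}w$ for all $i$. Such a $y$ exists exactly when $w\neq0$ and $\sum_iv_iR_i^{-1}w=0$. ∎

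Similar harmonic means describe the coherent dynamics of tightly connected networks [20]. We call a network *regular* if

$$
\sum_i v_i\big(M_{ki}E_i(j\omega_k)F_i(j\omega_k)\big)^{-1}\ \text{ is nonsingular for }k=1,\dots,q. \tag{2}
$$

Regularity is automatic if $q=0$ or if there is only one root. On any given edge set it holds for almost all weights. Indeed, the determinants in (2) are rational in the weights, and they are nonzero when the incoming weights of one root are small enough.

For exact copies, $\Lambda(R_{k1},\dots,R_{kn})=\Lambda(M_{k1},\dots,M_{kn})(I\otimes C(j\omega_k))$. In that case no controller can synchronize the network unless

$$
\sum_i v_iM_{ki}^{-1}\ \text{ is nonsingular for }k=0,\dots,q. \tag{3}
$$

## 3 Alignment of Matrices in a Norm

### 3.1 Accretive matrices and norm alignability

Fix a norm $\|\cdot\|$ on $\mathbb F^m$, and use the same symbol for the dual and induced norms. A matrix $A$ is *$\eta$-accretive* if $\|e^{-tA}\|\le e^{-\eta t}$ for all $t\ge0$. A real norm extends to $\mathbb C^m$ by $\|z\|=\max_\vartheta\|\operatorname{Re}(e^{j\vartheta}z)\|$, and the induced norms of real matrices are unchanged.

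The numerical range in this norm is

$$
W(A)=\{f(Ax):\ f\text{ a linear functional},\ \|f\|=\|x\|=f(x)=1\}.
$$

If $A$ is $\eta$-accretive, differentiating $\operatorname{Re}f(e^{-tA}x)\le e^{-\eta t}$ at $t=0$ gives $\operatorname{Re}W(A)\ge\eta$. This inequality is preserved under convex combinations, and it implies $\|Ax\|\ge\eta\|x\|$.

**Definition 1.** A finite set $\mathcal M$ of nonsingular matrices in $\mathbb F^{m\times m}$ is *norm-alignable* if there are a nonsingular $K\in\mathbb F^{m\times m}$, a norm on $\mathbb F^m$ and $\eta>0$ such that $(MK)^{-1}$ is $\eta$-accretive for all $M\in\mathcal M$.

We take $\mathbb F=\mathbb R$ for residues at the origin and $\mathbb F=\mathbb C$ for the others. For the Euclidean norm, the requirement reduces to the LMIs

$$
MK+(MK)^*>0,\qquad M\in\mathcal M. \tag{4}
$$

This is (1) with $\phi_i=0$. Hence (1) implies norm alignability at every mode.

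### 3.2 Real matrices of size at most two

**Lemma 2.** *Let $\mathbb F=\mathbb R$ and $m\le2$. Then $\mathcal M$ is norm-alignable if and only if the convex hull of $\{M^{-1}:M\in\mathcal M\}$ contains no singular matrix.*

**Proof.** Necessity follows from Section 3.1, and sufficiency is clear for $m=1$. Let $m=2$ and fix $M_1\in\mathcal M$. Let $\mathcal N$ be the convex hull of the matrices $M_1M^{-1}$. It contains $I$, and all its members have positive determinant. No two members send a nonzero vector to opposite directions, since a convex combination would then be singular.

Identify $\mathbb R^2$ with $\mathbb C$. For $N\in\mathcal N$, let $\Theta_N(\varphi)\in(\varphi-\pi,\varphi+\pi)$ be the argument of the image of $e^{j\varphi}$ under $N$. It is jointly continuous and strictly increasing in $\varphi$. For fixed $\varphi$, its values fill a compact interval of length less than $\pi$. The midpoint $\psi(\varphi)$ of this interval is continuous and strictly increasing, the function $g(\varphi)=\psi(\varphi)-\varphi$ is $\pi$-periodic, and

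$$
\max_{N,\varphi}|\Theta_N(\varphi)-\psi(\varphi)|<\pi/2. \tag{5}
$$

After mollification these properties persist and $\psi$ is smooth. Taking $N=I$ gives $|g|<\pi/2$.

Let $\vartheta$ range over the open interval on which $\max|g+\vartheta|<\pi/2$. Since $g$ is Lipschitz, $\int_0^\pi\tan(g+\vartheta)\,d\varphi$ tends to $-\infty$ and $+\infty$ at the two ends of this interval. Choose $\vartheta$ so that the integral vanishes. Then

$$
r(\varphi)=\exp\Big(-\int_0^\varphi\tan(g(u)+\vartheta)\,du\Big)
$$

is $\pi$-periodic. The outer normal of the symmetric closed curve $r(\varphi)e^{j\varphi}$ has argument $\varphi-\arctan(r'/r)=\psi(\varphi)+\vartheta$, which is increasing. The curve is therefore convex, and it is the unit circle of a smooth norm $V$.

Let $O$ be the rotation by $\vartheta$. By (5) and compactness, there is $\eta>0$ with $\nabla V(x)'ONx\ge\eta V(x)$ for all $x\ne0$ and $N\in\mathcal N$. So each $ON$ is $\eta$-accretive, and $K=(OM_1)^{-1}$ aligns $\mathcal M$. ∎

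## 4 Analysis for Synchronization

### 4.1 Aligned matrices over an arbitrary graph

For $0<\alpha<\beta$ and $0<\theta\le1$, let

$$
\mathcal Z(\alpha,\beta,\theta)=\{z\ne0:\ |z|<\alpha\ \text{ or }\ |z|>\beta\ \text{ or }\ |\angle z|<\theta\}.
$$

A tuple $(A_1,\dots,A_n)$ of nonsingular matrices is *$\mathcal Z$-safe* if $\sum_iv_iA_i$ is nonsingular and $L\otimes I+z\operatorname{diag}\{A_i\}$ is nonsingular for all $z\in\mathcal Z$. In the design below, $zA_i$ will be the inverse loop gain of agent $i$ near a persistent mode.

**Theorem 1.** *Suppose that $\|A_i\|\le1$ and $\operatorname{Re}W(A_i)\ge\eta>0$ for all $i$, in one norm on $\mathbb C^m$. If $d(\mathbb G)\le d$ and $\tau(\mathbb G)\le\tau$, then $(A_1,\dots,A_n)$ is $\mathcal Z(\eta/(2\tau),\,2d/\eta,\,\eta)$-safe.*

**Proof.** The matrix $\hat A=\sum_iv_iA_i$ satisfies $\|\hat Ax\|\ge\eta\|x\|$, so it is nonsingular. Suppose that $z\neq0$ and

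$$
\sum_l a_{il}(y_i-y_l)=-zA_iy_i\quad\text{for all }i,\qquad \max_i\|y_i\|=1. \tag{6}
$$

Choose $i$ with $\|y_i\|=1$ and $f$ with $\|f\|=f(y_i)=1$. Applying $f$ to the left side of (6) gives a number with nonnegative real part and modulus at most $2d$. The number $w=f(A_iy_i)$ satisfies $\operatorname{Re}w\ge\eta$ and $|w|\le1$. Hence $|z|\le2d/\eta$, and

$$
0\ge\operatorname{Re}(e^{j\angle z}w)\ge\eta-|\angle z|.
$$

Next let node 1 be a root attaining $\tau(\mathbb G)$. Solving the equations (6) with $i\ge2$ for the differences $y_i-y_1$ gives $\|y_i-y_1\|\le\tau|z|$. Summing (6) with weights $v_i$ gives $\sum_iv_iA_iy_i=0$. Therefore

$$
\eta(1-\tau|z|)\le\eta\|y_1\|\le\|\hat Ay_1\|\le\tau|z|.
$$

Since $\eta\le1$, it follows that $|z|\ge\eta/(2\tau)$. The three bounds show that $z\notin\mathcal Z$. ∎

The graph affects the two radii of $\mathcal Z$, but not its angle. This is why the essential phase will drop out of the solvability condition.

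### 4.2 A converse from directed rings

Let $\mathcal M$ be as in Definition 1, let $H\in\mathbb F^{m\times m}$, and let $\mathcal B\subset\mathbb F^{m\times m}$ be an open ball centered at $I$. A *ring product* is a matrix

$$
S=\prod_{i=1}^p\big(I+t_iU_iHV_iM_i^{-1}\big),\qquad p\ge2,\quad t_i>0,\quad U_i,V_i\in\mathcal B,\quad M_i\in\mathcal M.
$$

We use the Berger–Wang theorem [19]: for a bounded set $\Sigma$ of square matrices, with suprema taken over $\Psi_1,\dots,\Psi_r\in\Sigma$,

$$
\lim_{r\to\infty}\sup\bar\sigma(\Psi_1\cdots\Psi_r)^{1/r}=\limsup_{r\to\infty}\,\sup\operatorname{spr}(\Psi_1\cdots\Psi_r)^{1/r}.
$$

**Theorem 2.** *Let $H\ne0$, and assume one of the following.*

*(a) $\mathbb F=\mathbb R$, and $\det(S-\lambda I)\ge0$ for all ring products $S$ and all $\lambda\in(0,1)$.*

*(b) $\mathbb F=\mathbb C$, and $\det(S-\lambda I)\ne0$ for all ring products $S$ and all $|\lambda|<1$.*

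*Then $H$ is nonsingular, and $\mathcal M$ is norm-alignable with $K=H^{-1}$.*

**Proof.** Let $\mathcal S$ be the closure of the set of ring products. It is a semigroup. The product of an interior point of $\mathcal S$ and a nonsingular member of $\mathcal S$ is again interior.

We first show that no interior point of $\mathcal S$ has an eigenvalue in the open unit disk. In case (b), this follows from continuity of eigenvalues. In case (a), suppose that an interior point $S$ has such an eigenvalue. After a small real perturbation, $S$ is nonsingular and the argument of this eigenvalue is a rational multiple of $\pi$. Some power $S^r$ is then interior and has an eigenvalue $\lambda\in(0,1)$. Every neighborhood of the singular real matrix $S^r-\lambda I$ contains a matrix with negative determinant. This contradicts (a), which extends to $\mathcal S$ by continuity.

Next let $\mathcal K$ be the convex cone generated by the matrices $UHVM^{-1}$ with $U,V\in\mathcal B$ and $M\in\mathcal M$. The Lie product formula gives $e^B\in\mathcal S$ for all $B\in\mathcal K$. Observe that

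$$
\tfrac12\big[(I+X)H(I+Y)+(I-X)H(I-Y)\big]=H+XHY.
$$

Choose vectors with $x_0^*Hy_0=1$. For $X=xx_0^*$ and $Y=y_0y^*$, we have $XHY=xy^*$. Every small matrix is an average of $m$ small matrices of rank at most one. Hence $HM^{-1}$ is interior to $\mathcal K$.

Choose $\eta>0$ so that $B_M=HM^{-1}-2\eta I$ is interior to $\mathcal K$ for every $M\in\mathcal M$. The exponential map is open near zero, so $e^{tB_M}$ is interior to $\mathcal S$ for small $t>0$. Consequently, every nonempty product of matrices $e^{tB_M}$ with $t>0$ is interior.

Consider a product $\Psi=\prod_i e^{-t_iHM_i^{-1}}$ with $t_i>0$ and total time $T=\sum_it_i$. The matrix $e^{-2\eta T}\Psi^{-1}$ is interior to $\mathcal S$, so $\operatorname{spr}(\Psi)\le e^{-2\eta T}$. Apply the Berger–Wang theorem to the bounded set of products with $T=1$. It follows that $e^{\eta T}\bar\sigma(\Psi)$ is bounded over all products. As in [18], define

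$$
\|x\|=\sup_\Psi e^{\eta T}|\Psi x|,
$$

including the empty product. This is a norm, and $\|e^{-tHM^{-1}}x\|\le e^{-\eta t}\|x\|$. Thus each $HM^{-1}$ is $\eta$-accretive, which also shows that $H$ is nonsingular. ∎

## 5 Controller Design for Synchronization

Fix nonempty finite sets $\mathcal M_0\subset\mathbb R^{m\times m}$ and $\mathcal M_1,\dots,\mathcal M_q\subset\mathbb C^{m\times m}$ of nonsingular matrices. An agent is *admissible* if its residue at $j\omega_k$ lies in $\mathcal M_k$ for each $k$. Neither the stable parts nor the number of agents is restricted.

The following algorithm takes a set $\mathcal Z(\alpha,\beta,\theta)$ and nonsingular matrices $K_0,\dots,K_q$, with $K_0$ real. It multiplies the low gain controller of [6] by a scalar filter.

**Algorithm 1.**

1. By Lagrange interpolation, find a real matrix polynomial $\Gamma$ of degree at most $2q$ such that $\tilde C(s)=\Gamma(s)/(s+1)^{2q}$ satisfies $\tilde C(j\omega_k)=K_k$.
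2. Put $\ell=2+\lfloor\theta^{-1}\ln(2\beta/\alpha)\rfloor$, $x_0=0$, and $x_l=\frac\alpha2e^{\theta(l-1)}$ for $l=1,\dots,\ell$. For small $\mu>0$, let $r_l=\mu^{2(\ell+1-l)}$ and
$$
c(w)=\Big(1+\sum_{l=1}^{\ell}\frac{x_l-x_{l-1}}{w+r_l}\Big)^{-1}.
$$
3. For small $\epsilon>0$, set
$$
C(s)=\epsilon\,\tilde C(s)\prod_{\omega\in\Omega}c\Big(\frac{s-j\omega}{\epsilon}\Big).
$$

On $\overline{\mathbb C}_+$ we have $\operatorname{Re}(1/c)\ge1$, so $c$ is stable and $0<|c|\le1$. Since $\Omega=-\Omega$, the controller is real. Its order is at most $m(2q+1)(\ell+1)$. Lemma 4 in the Appendix states when it achieves synchronization.

For necessity we use *test networks*. A test network has an admissible leader, which listens to nobody, and several groups of followers. Each group listens only to itself and to the leader. Such a network is regular, and $D$ is a product of one factor per group.

Fix $k$. For each $M\in\mathcal M_k$, choose an admissible agent $P_M$ with residue $M$ at $j\omega_k$. Put

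$$
T_M(s)=(s-j\omega_k)P_M(s),\qquad H(s)=(s-j\omega_k)C(s)^{-1}.
$$

Choose $\rho_0>0$ so that all $T_M$ are analytic and nonsingular for $|s-j\omega_k|\le\rho_0$.

A *ring* is a group of $p\ge2$ agents $P_{M_i}$, with parameters $t_i>0$ and $\gamma\in(0,1)$. Follower $i$ listens to follower $i-1$, cyclically, with weight $\gamma/t_i$, and to the leader with weight $(1-\gamma)/t_i$. Where the $G_i$ are nonsingular, block elimination shows that its factor in $D$ is $\prod_i\det(G_i/t_i)$ times $\det(S(s)-\gamma^pI)$, with

$$
S(s)=\prod_{i=1}^p(I+t_iG_i^{-1})=\prod_{i=1}^p\big(I+t_iF_i(s)^{-1}H(s)E_i(s)^{-1}T_{M_i}(s)^{-1}\big). \tag{7}
$$

A second kind of group forces $H(s)$ to reach unit size close to $j\omega_k$.

**Lemma 3.** *For $0<\rho\le\rho_0$ there is a group of one admissible follower without mismatch, called a $\rho$-probe, with the following property. If $C$ synchronizes a test network containing it, then $C(j\omega_k)$ is nonsingular, and there is a point $s_*$ with*

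$$
\operatorname{Re}s_*>0,\qquad |s_*-j\omega_k|\le\rho,\qquad \bar\sigma(H(s_*))=1,
$$

*such that $C$ is nonsingular on the segment from $j\omega_k$ to $s_*$. If $k=0$, the point $s_*$ is real.*

**Proof.** The leader's row of $L$ is zero, so $\Lambda(R_{k1},\dots,R_{kn})$ has rank at most $(n-1)\operatorname{rank}C(j\omega_k)$. By Lemma 1, $C(j\omega_k)$ is nonsingular. Thus $H(j\omega_k)=0$, and the poles of $H$ in $\overline{\mathbb C}_+$ are the points where $C$ is singular.

Let the follower be $P_M\operatorname{diag}\{\chi,1,\dots,1\}$, where $M\in\mathcal M_k$ and $\chi\in\mathcal{RH}_\infty$ is a scalar equal to $1$ on $j\Omega$. Let it listen to the leader with weight $g$, and put $T=T_M\operatorname{diag}\{\chi,1,\dots,1\}$. By Lemma 1, $\det(T+H/g)\ne0$ at every point of the open right half plane where $H$ is finite.

If $k=0$, choose $\chi(\rho)=-1$ and $g>\bar\sigma(T(\rho)^{-1})$. If $\bar\sigma(H)<1$ held throughout $[0,\rho]$, then $\det(T+H/g)$ would change sign there, a contradiction.

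If $k\ge1$, choose $\chi(j\omega_k+\rho/2)=0$. Take a closed disk of radius less than $\rho/2$ about this point, with $T$ nonsingular on its boundary. Choose $g$ larger than the maximum of $\bar\sigma(T^{-1})$ on the boundary. If $\bar\sigma(H)<1$ held throughout the disk, the argument principle applied to $\det(T+\lambda H/g)$, $0\le\lambda\le1$, would give a zero of $\det(T+H/g)$ in the disk. This is again a contradiction.

In both cases there is a point where $H$ has a pole or $\bar\sigma(H)\ge1$. Let $s_*$ be the first point with $\bar\sigma(H)=1$ on the segment from $j\omega_k$ to that point. ∎

### 5.1 Synchronization with known mismatch

**Design Problem 1.** Given the agents, the graph and the mismatch, find $C\in\mathcal{RH}_\infty$ that synchronizes the network.

For exact copies, this is the uniform controller problem of [6].

**Theorem 3.** *The following are equivalent.*

*(i) $\mathcal M_0$ is norm-alignable.*

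*(ii) There is $\delta>0$ such that Design Problem 1 is solvable for every regular network with admissible agents and mismatch of level $\delta$.*

**Proof.** *(i) implies (ii).* We verify the hypothesis of Lemma 4. Scale the aligning matrix $K_0$ and choose $\eta\in(0,1/4]$ so that

$$
\|(MK_0)^{-1}\|\le\tfrac12,\qquad\operatorname{Re}W\big((MK_0)^{-1}\big)\ge2\eta\qquad(M\in\mathcal M_0). \tag{8}
$$

By continuity there are $\delta,\xi>0$, independent of the network, with the following property. If complex matrices $E,F,A$ satisfy

$$
\bar\sigma(E-I)\le\delta,\qquad\bar\sigma(F-I)\le\delta,\qquad\bar\sigma\big(A-(MEK_0F)^{-1}\big)\le\xi,
$$

then $\|A-(MK_0)^{-1}\|\le\eta$. Such an $A$ has $\|A\|\le1$ and $\operatorname{Re}W(A)\ge\eta$. Theorem 1 gives the hypothesis of Lemma 4 for $k=0$.

For $k\ge1$, put $R_i=M_{ki}E_i(j\omega_k)F_i(j\omega_k)$. By regularity and Lemma 1, $\Lambda_k=\Lambda(R_1,\dots,R_n)$ is nonsingular. Choose $K_k=e^{j\vartheta_k}I$ so that $-e^{j\vartheta_k}\Lambda_k$ has no eigenvalue in $[0,\infty)$. Its spectrum then avoids the closure of $\mathcal Z(\alpha,\beta,\theta)$ when $\alpha,\theta$ are small and $\beta$ is large. For nonsingular $A_i$,

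$$
\det\big(L\otimes I+z\operatorname{diag}\{A_i\}\big)=z^m\det\big(zI+\Lambda(A_1^{-1},\dots,A_n^{-1})\big)\prod_i\det A_i.
$$

Hence all tuples close enough to $(e^{-j\vartheta_k}R_i^{-1})_i$ are $\mathcal Z$-safe. Since $E_i$ and $F_i$ are continuous, the hypothesis of Lemma 4 holds at this mode after decreasing $\xi$. Taking the smallest $\alpha,\theta,\xi$ and the largest $\beta$ over all modes proves (ii).

*(ii) implies (i).* Take $k=0$, and let $\mathcal B$ be the real ball $\bar\sigma(U-I)<\delta/2$. Enumerate all rings with rational $t_i,\gamma$ and constant mismatch $F_i=U_i^{-1}$, $E_i=V_i^{-1}$, where $U_i,V_i\in\mathcal B$ have rational entries. This mismatch has level $\delta$.

Let $C_\nu$ synchronize the test network formed by the first $\nu$ rings and a $(\rho_0/\nu)$-probe. Let $H_\nu$ and $s_\nu$ be the corresponding function and point from Lemma 3. Along a subsequence, $H_\nu(s_\nu)\to H_*$ with $\bar\sigma(H_*)=1$.

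For each ring in the $\nu$th network, $\det(S(s)-\gamma^pI)$ is real and continuous on $[0,s_\nu]$. It is positive at $0$, and by Lemma 1 it has no zero in $(0,s_\nu]$. So it is positive at $s_\nu$. Let $\nu\to\infty$ in (7), noting that $T_M(s_\nu)\to M$. Since the rational data are dense, condition (a) of Theorem 2 holds for $H_*$. This proves (i). ∎

Together with (3), this gives an exact answer on each given graph.

**Corollary 1.** *Consider exact copies. Suppose that $\{M_{01},\dots,M_{0n}\}$ is norm-alignable, for instance that $M_{0i}K+K'M_{0i}'>0$ for some real $K$ and all $i$. Then Design Problem 1 is solvable if and only if $\sum_iv_iM_{ki}^{-1}$ is nonsingular for $k=1,\dots,q$.*

### 5.2 Synchronization with unknown mismatch

The preceding design uses the spectra of the $\Lambda_k$, which belong to one particular network. Alignment at the oscillatory modes becomes necessary when a robustness margin independent of the network is required.

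**Design Problem 2.** Given the agents, the graph and $\delta$, find $C\in\mathcal{RH}_\infty$ that achieves synchronization for every mismatch of level $\delta$.

**Theorem 4.** *The following are equivalent.*

*(i) Each of $\mathcal M_0,\dots,\mathcal M_q$ is norm-alignable.*

*(ii) There is $\delta>0$ such that Design Problem 2 is solvable for all admissible agents and all graphs with a spanning tree.*

*Moreover, under (i) there are $\delta,\kappa>0$, depending only on the sets $\mathcal M_k$, with the following property. For any $b,d,\tau>0$ with $d\tau\ge1$, a single controller of order at most $\kappa(1+\ln(d\tau))$ synchronizes all networks with admissible agents, mismatch of level $\delta$, and*

$$
\|\Delta_i\|_\infty\le b,\qquad d(\mathbb G)\le d,\qquad\tau(\mathbb G)\le\tau.
$$

**Proof.** Assume (i). Normalize every $K_k$ as in (8), each in its own norm, with a common $\eta$. The argument following (8) gives the hypothesis of Lemma 4 at all modes, with $\mathcal Z=\mathcal Z(\eta/(2\tau),2d/\eta,\eta)$ and with $\delta,\xi$ independent of the network. Lemma 4 yields one controller for all the stated networks, with

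$$
\ell=2+\big\lfloor\eta^{-1}\ln(8d\tau/\eta^2)\big\rfloor.
$$

This proves the last assertion and (ii).

Assume (ii). By Theorem 3, $\mathcal M_0$ is norm-alignable. Fix $k\ge1$ and enumerate the rings with rational $t_i,\gamma$. Let $C_\nu$ solve Design Problem 2 for the test network formed by the first $\nu$ rings and a $(\rho_0/\nu)$-probe. As before, along a subsequence, $s_\nu\to j\omega_k$ and $H_\nu(s_\nu)\to H_*\ne0$.

The imaginary part of $1/(s_\nu+1)$ is bounded away from zero. Consider mismatch factors $I+Z_1+Z_2/(s+1)$ with small real $Z_1,Z_2$. With these, the values $U_i=F_i(s_\nu)^{-1}$ and $V_i=E_i(s_\nu)^{-1}$ can be prescribed arbitrarily, at level $\delta$, in a complex ball $\mathcal B$ about $I$ that does not depend on $\nu$.

Fix $p$, the $M_i$ and rational $t_i$. Write $S_\nu(U,V)$ for the value of (7) at $s_\nu$. Let $\gamma\in(0,1)$ be rational, and let $\zeta^r=1$. For large $\nu$, the test network contains the ring of length $rp$ that repeats these data $r$ times. Therefore $\det(S_\nu^r-\gamma^{rp}I)\ne0$, and so

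$$
\det\big(S_\nu(U,V)-\gamma^p\zeta I\big)\ne0\quad\text{on }\mathcal B^{2p}.
$$

The numbers $\gamma^p\zeta$ are dense in the unit disk. Now fix any $t_i>0$ and $|\lambda|<1$, and let $S(U,V)$ be the ring product formed with $H_*$. The polynomial $\det(S(U,V)-\lambda I)$ is a locally uniform limit of polynomials without zeros in $\mathcal B^{2p}$. It is not identically zero, because it equals $(1-\lambda)^m$ at $U=0$. By Hurwitz's theorem, it has no zero in $\mathcal B^{2p}$. Theorem 2(b) shows that $\mathcal M_k$ is norm-alignable. ∎

Since (1) implies (i), Theorem 4 contains the solvability theorem of [6]. With unit weights, $d(\mathbb G)\tau(\mathbb G)$ equals $n-1$ on a directed ring and is at most $n^3$ on a connected undirected graph. In both cases order $O(\log n)$ suffices.

### 5.3 Synchronization with exact copies

For at most two outputs, necessity needs neither mismatch nor additional agents.

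**Theorem 5.** *Let $m\le2$, let $n$ agents be given, and consider exact copies. Design Problem 1 is solvable for every weighted graph on these agents that has a spanning tree if and only if*

$$
\operatorname{conv}\{M_{k1}^{-1},\dots,M_{kn}^{-1}\}\ \text{ contains no singular matrix, for }k=0,\dots,q. \tag{9}
$$

**Proof.** For any $v\ge0$ with $v'\mathbf 1=1$, the matrix $L=I-\mathbf 1v'$ is the Laplacian of a graph with a spanning tree, and $v'L=0$. Thus (3) gives necessity. Conversely, (9) for $k=0$ gives norm alignability by Lemma 2, and Corollary 1 applies to every graph. ∎

Condition (9) is necessary for every $m$. Some restriction on $m$ is needed for sufficiency.

**Proposition 1.** *For $m=8$ and $q=0$, there are agents satisfying (9), and a graph with a spanning tree, for which Design Problem 1 with exact copies is unsolvable.*

**Proof.** We first construct a real $8\times8$ pencil $B(x)=\sum_{l=1}^4x_lB_l$ with two properties:

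- $x_0I+B(x)$ is nonsingular for every real $(x_0,x)\ne0$;
- the matrices $\operatorname{adj}B(x)$ span $\mathbb R^{8\times8}$.

The first property is open. It holds when the $B_l$ are the left multiplications by four imaginary octonion units.

The second property is Zariski open, so it is dense once it holds for one pencil. Take $x_1I-x_2\operatorname{diag}\{1,\dots,8\}-x_3J-x_4J'$, where $J$ is the upper shift. For $x_2=1$ and $x_4=0$, its inverse is upper triangular with entries $x_3^{l-i}/\prod_{r=i}^l(x_1-r)$, $i\le l$. These functions are linearly independent, so the inverses span the upper triangular matrices. Setting $x_3=0$ instead gives the lower triangular matrices. Hence some pencil has both properties.

Choose nonzero $x^{(1)},\dots,x^{(64)}$ so that the $B(x^{(l)})^{-1}$ form a basis. For small $\epsilon>0$, zero is interior to the convex hull of

$$
\mathcal M=\big\{(\epsilon I\pm B(x^{(l)}))^{-1}:\ l=1,\dots,64\big\}.
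$$

By the first property, the convex hull of the inverses of these matrices contains no singular matrix. The same holds for a small open neighborhood $\mathcal U$ of $\mathcal M$.

Suppose that every network of agents $M_i/s$ with $M_i\in\mathcal U$ can be synchronized. Enumerate the rings of such agents with rational data, and let $C_\nu$ synchronize the first $\nu$ rings under one leader. Since $C_\nu(0)$ is nonsingular, there is $\sigma_\nu>0$ with $\bar\sigma(C_\nu(\sigma_\nu)/\sigma_\nu)=1$. Each ring's factor in $D$ is positive on $(0,\infty)$, since it has no zero there and tends to $1$ at infinity. A limit point $G\neq0$ of $C_\nu(\sigma_\nu)/\sigma_\nu$ therefore satisfies

$$
\det\big(I+\operatorname{diag}\{M_iG\}(L_{\rm r}\otimes I)\big)\ge0
$$

for all $M_i\in\mathcal U$ and every Laplacian block $L_{\rm r}$ of a ring.

The left side is a nonzero polynomial that is affine in each entry of each $M_i$. It is thus harmonic in these entries, and the minimum principle makes the inequality strict. Now take all $M_i=M$ and all $t_i=t$. The eigenvalues of $L_{\rm r}$ are $(1-\gamma\zeta)/t$ with $\zeta^p=1$, and they cover the open right half plane as $p,\gamma,t$ vary. Hence $MG$ has no eigenvalue with negative real part. It follows that $\operatorname{tr}(MG)\ge0$ for all $M\in\mathcal M$. This is impossible, since $G\ne0$ and zero is interior to $\operatorname{conv}\mathcal M$. ∎

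## 6 Examples

**Example 1.** Let $q=0$, and consider four agents whose inverse residues are

$$
N_{1,2}=\begin{bmatrix}9&\pm6\\0&1\end{bmatrix},\qquad N_{3,4}=\begin{bmatrix}1&0\\\pm6&9\end{bmatrix}.
$$

By row diagonal dominance, these matrices are $1$-accretive in the maximum norm. By Theorem 4, the agents can be synchronized over every graph with a spanning tree, whatever their stable parts.

With $z_{1,2}=(1,\mp3)'$ and $z_{3,4}=(\mp3,1)'$, one has $\sum_iN_iz_iz_i'=0$. Hence $\sum_iz_i'K^{-1}N_iz_i=0$ for every nonsingular $K$, and the LMIs (4) are infeasible. Condition (1) thus fails on every graph, and the diversity defined in [7] takes its maximal value $\pi/2$.

**Example 2.** Let $m=q=1$, $\mathcal M_0=\{1\}$ and $\mathcal M_1=\{1,e^{2\pi j/3},e^{-2\pi j/3}\}$. By Corollary 1, the problem with exact copies is solvable unless the three types of agents carry equal total weight in $v$. By Theorem 4, no positive level of unknown mismatch can be tolerated on all such networks.

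The filter in Algorithm 1 cannot be omitted here. Consider a unit-weight star with one follower of each type, and a controller $\epsilon\tilde C$ with $\tilde C$ fixed. Synchronization requires $\tilde C(j\omega_1)\neq0$. The followers then have closed-loop poles $j\omega_1-\epsilon M\tilde C(j\omega_1)+o(\epsilon)$, $M\in\mathcal M_1$. One of these is unstable for all small $\epsilon$.

## 7 Conclusions

For linear agents with common simple persistent modes, we have shown that a uniform dynamic controller removes the trade-off between agent diversity and the essential phase of the graph. When some network-independent level of mismatch is allowed, norm alignability describes the allowable finite sets of residues exactly. It is needed at every mode for unknown mismatch, and only at the origin for known mismatch on regular networks. For exact copies and $m\le2$, condition (9) decides solvability over all graphs with a spanning tree.

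For $m\ge3$, we do not know whether norm alignability is necessary without mismatch, and we give no general test for it. Our filters also introduce slow closed-loop modes, so the results do not replace the transient guarantees of [8].

## Appendix: A Technical Lemma for the Design

**Lemma 4.** *Consider a network with admissible agents, mismatch of level at most $1/2$, $\|\Delta_i\|_\infty\le b$ and $d(\mathbb G)\le d$. Suppose that there is $\xi>0$ with the following property: for each $k$ and each $s\in\overline{\mathbb C}_+$ with $|s-j\omega_k|\le\xi$, every tuple satisfying*

$$
\bar\sigma\Big(A_i-\big(M_{ki}E_i(s)K_kF_i(s)\big)^{-1}\Big)\le\xi,\qquad i=1,\dots,n, \tag{10}
$$

*is $\mathcal Z$-safe. Then Algorithm 1 gives a synchronizing controller for a suitable $\mu$ and all $\epsilon\in(0,\epsilon^*)$. Here $\mu$ depends only on $\alpha,\beta,\theta$, and $\epsilon^*$ depends only on $c,\xi,b,d,\Omega$, the sets $\mathcal M_k$ and the matrices $K_k$.*

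**Proof.** We first choose $\mu$ so that

$$
h(w):=\frac{w}{c(w)}=w+\sum_{l=1}^{\ell}(x_l-x_{l-1})\frac{w}{w+r_l}\in\mathcal Z\quad\text{for all }w\in\overline{\mathbb C}_+\setminus\{0\}. \tag{11}
$$

For such $w$, the number $w/(w+r_l)$ lies in the closed disk with diameter $[0,1]$. It is within $|w|/r_l$ of $0$, and within $r_l/|w|$ of $1$.

If $|w|\ge\mu$, all these numbers are within $\mu$ of $1$, so $\operatorname{Re}h(w)\ge(1-\mu)x_\ell$. Since $x_\ell>\beta$, this exceeds $\beta$ for small $\mu$.

If $|w|<\mu=r_\ell/\mu$, let $l$ be the least index with $|w|<r_l/\mu$. The fractions with smaller index are within $\mu$ of $1$, and those with larger index are within $\mu$ of $0$. Hence $h(w)$ is within $\mu(1+x_\ell)$ of the closed disk with diameter $[x_{l-1},x_l]$. For $l=1$, this disk lies in $|z|\le\alpha/2$. For $l\ge2$, it lies in the right half plane and its points satisfy $\sin|\angle z|\le\tanh(\theta/2)<\sin\theta$. All these disks are compact subsets of the open set $\mathcal Z\cup\{0\}$. Since $h(w)\neq0$, (11) holds for small $\mu$. Fix such a $\mu$.

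Next consider $s\in\overline{\mathbb C}_+$ with $|s-j\omega_k|\le\rho$. Put

$$
w=\frac{s-j\omega_k}{\epsilon},\qquad \hat M_i(s)=(s-j\omega_k)P_i(s),\qquad\hat K(s)=\tilde C(s)\prod_{\omega\in\Omega\setminus\{\omega_k\}}c\Big(\frac{s-j\omega}{\epsilon}\Big).
$$

As $\rho,\epsilon\to0$, we have $\hat M_i(s)\to M_{ki}$ and, because $c(\infty)=1$, $\hat K(s)\to K_k$. The convergence is uniform in $s$ and over all admissible agents with $\|\Delta_i\|_\infty\le b$. Also, $E_i(s)$, $F_i(s)$ and their inverses have largest singular value at most $2$. We can therefore fix $\rho\le\xi$, with the disks of radius $\rho$ about $j\Omega$ disjoint, so that for all small $\epsilon$ the matrices

$$
A_i(s)=\big(\hat M_i(s)E_i(s)\hat K(s)F_i(s)\big)^{-1}
$$

exist and satisfy (10) on the half-disk about $j\omega_k$.

For $s\neq j\omega_k$ in this half-disk, $G_i(s)=(h(w)A_i(s))^{-1}$. Thus $D(s)$ is a nonzero multiple of

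$$
\det\big(L\otimes I+h(w)\operatorname{diag}\{A_i(s)\}\big),
$$

which is nonzero by (11) and safety. At the center, $R_{ki}=\epsilon c(0)A_i(j\omega_k)^{-1}$. By safety, $\sum_iv_iR_{ki}^{-1}$ is nonsingular, and hence so is $\Lambda(R_{k1},\dots,R_{kn})$. Conjugate symmetry covers the half-disks about $-j\omega_k$.

On the rest of $\overline{\mathbb C}_+$, the $P_i$ are uniformly bounded and $|c|\le1$. Hence $2d\,\bar\sigma(G_i(s))<1$ there for all $i$ and all small $\epsilon$. The matrix $L\otimes I$ has norm at most $2d$ with respect to $\max_i|y_i|$, so $D(s)\ne0$ there as well. All bounds on $\epsilon$ depend only on the stated data. Lemma 1 completes the proof. ∎
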